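\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}{Remark}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\I{{\cal I}}
\def\lip{{\rm Lip}}
\def\var{{\rm var}}
\def\eps{\varepsilon}
\def\phi{\varphi}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Optimality of the contraction condition for nonlinear ARCH models with bounded volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equation $r_t=\zeta_t\sigma_t$, $\sigma_t^2=Q^2(a+\sum_{j\ge1}b_jr_{t-j})+\gamma\sigma_{t-1}^2$ is known to have a stationary solution adapted to the innovations $\zeta_t$ when $\lip_Q^2\sum b_j^2/(1-\gamma)<1$. For innovations with a bounded density and every $0\le\gamma<1$, we show that the constant $1$ cannot be increased, even if $Q$ is real analytic and nearly constant and $b_j=\beta j^{d-1}$ for all large $j$. For a class of periodic $Q$ whose amplitude and period tend to zero together, we find the exact limiting threshold: $\lip_Q$ can be replaced by the root mean square slope of $Q$, uniformly in the coefficients, and by nothing smaller. For Gaussian innovations and $\gamma=0$, the constant $1$ is also optimal for a bounded version of the quadratic ARCH model.
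\end{abstract}

\section{Introduction}

Grublyt\.e and \v Skarnulis \cite{gs}, extending Doukhan et al.\ \cite{dgs}, studied the equation
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t^2=Q^2(a+X_t)+\gamma\sigma_{t-1}^2,\qquad X_t=\sum_{j=1}^\infty b_jr_{t-j}.
\end{equation}
Here the $\zeta_t$ are i.i.d.\ with mean $0$ and variance $1$, $0\le\gamma<1$, and $Q$ has Lipschitz constant $\lip_Q$. Put $B_2:=\sum b_j^2$ and $B_{2,\gamma}:=B_2/(1-\gamma)$. By (\cite{gs}, Thm.~4), a unique stationary $L^2$-solution adapted to the innovations exists if
\begin{equation}\label{contr}
\lip_Q^2B_{2,\gamma}<1 .
\end{equation}
The same theorem shows that \eqref{contr} is necessary when $Q^2(x)=c_1^2+c_2^2x^2$ and $a\ne0$, because otherwise the variance cannot be finite. For this $Q$, however, the Lipschitz constant is also the growth rate at infinity. One may suspect that only the growth rate matters. If so, bounded $Q$, for which no moment of $\sigma_t$ can explode, would need no smallness condition.

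We show that \eqref{contr} is optimal even for bounded $Q$. Let $B^*(Q,\gamma)$ be the supremum of those $B$ for which an adapted stationary solution exists for all $a$ and all $\{b_j\}$ with $B_{2,\gamma}\le B$. Condition \eqref{contr} gives $B^*(Q,\gamma)\ge\lip_Q^{-2}$. For a $2\pi$-periodic $C^1$ function $\phi\ge0$ and $\eps>0$ set
\begin{equation}\label{Qeps}
Q_\eps(x):=\sqrt{1+2\eps\phi(x/\eps)},\qquad m_\phi:=\frac1{2\pi}\int_0^{2\pi}\phi'(x)^2dx .
\end{equation}
As $\eps\to0$, we have $Q_\eps\to1$ uniformly and $\lip_{Q_\eps}\to\|\phi'\|_\infty$. Suppose that $\zeta_0$ has a bounded density and that
\begin{equation}\label{nondeg}
|\phi(x)-\phi(y)|\ge c_\phi|\sin x-\sin y|,\qquad x,y\in\R\qquad(\exists\,c_\phi>0).
\end{equation}
Our main result is that, for every $0\le\gamma<1$,
\begin{equation}\label{main}
\lim_{\eps\to0}B^*(Q_\eps,\gamma)=1/m_\phi .
\end{equation}
For $\phi=1+\sin x$ the constant in \eqref{contr} can thus be improved, in the limit, by a factor of exactly $2$. For smooth approximations of the triangle wave the factor tends to $1$.

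The paper is arranged as follows. Sec.~2 proves the existence half of \eqref{main} (Theorem~\ref{pos}) and notes that equality may be allowed in \eqref{contr} for bounded $Q$. Sec.~3 proves the nonexistence half (Theorem~\ref{neg}). The coefficients constructed there have a sparse initial segment, followed by an arbitrary tail of small $\ell^2$-norm. They can therefore be taken in the long memory class $b_j\sim\beta j^{d-1}$ of \cite{gs} (Corollary~\ref{opt}). Sec.~4 shows that the exact coefficients $b_j=\beta j^{d-1}$ used in \cite{gs}, \cite{gss} also require a restriction on $\lip_Q$, although we do not find the best constant for them. Sec.~5 gives an example without oscillations, for Gaussian innovations and $\gamma=0$.

Adapted solutions of nonlinear equations like \eqref{model} are usually obtained by contraction in the mean \cite{dw}, \cite{dgs}, \cite{gs} or in the logarithmic mean \cite{sm}. For models of finite order, Markov chain methods give a stationary law without a Lipschitz condition, see e.g.\ \cite{sz}, but they do not by themselves make the process a function of its innovations. Equations having a solution in law but no adapted solution go back to Tsirelson \cite{tsi}; see Yor \cite{yor} for discrete time. We know of no earlier determination of the threshold at which this happens in ARCH models.

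Three ideas in our proofs have predecessors. Testing adaptedness by two copies that share their recent innovations is the bivariate uniqueness method of Aldous and Bandyopadhyay \cite{ab}. The mean square slope appears in the mean field criterion for chaos in random neural networks \cite{scs}, \cite{mss}. The use of noise to keep orbits away from the critical points of a strongly expanding map, as in sec.~4, is familiar from \cite{bxy}.

\section{Stationary solution}

Throughout, $B_2<\infty$, $\F_t:=\sigma(\zeta_s,s\le t)$, and $\|\cdot\|$ is the $L^2$-norm of a random variable. We use the notion of solution from \cite{dgs}, \cite{gs}.

\begin{defn}
A stationary solution of \eqref{model} is a strictly stationary $\{\F_t\}$-adapted process $\{r_t,t\in\Z\}$ with finite variance such that the series $X_t$ converges in $L^2$ and $r_t=\zeta_t\sigma_t$, where $\sigma_t=(\sum_{k\ge0}\gamma^kQ^2(a+X_{t-k}))^{1/2}$.
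\end{defn}

For $v=v(\zeta_{-1},\zeta_{-2},\dots)\in L^2(\F_{-1})$ write $v_t:=v(\zeta_{t-1},\zeta_{t-2},\dots)$ and
$$
X(v):=\sum_{j\ge1}b_j\zeta_{-j}v_{-j},\qquad \Phi(v):=\big(\gamma v_{-1}^2+Q^2(a+X(v))\big)^{1/2}.
$$
A fixed point $v$ of $\Phi$ gives the stationary solution $r_t=\zeta_tv_t$. If $\inf|Q|>0$, every stationary solution arises in this way. Indeed, $\zeta_t=r_t/\sigma_t$ is then a fixed function of $r_t,r_{t-1},\dots$, so $\{(\zeta_t,\sigma_t)\}$ is stationary and $\sigma_t=v_t$ with $v=\sigma_0$.

Orthogonality and the triangle inequality in $\R^2$ give $\|X(v)\|^2=B_2\|v\|^2$ and
\begin{equation}\label{Phi}
\|\Phi(v)-\Phi(w)\|^2\le\gamma\|v-w\|^2+\|Q(a+X(v))-Q(a+X(w))\|^2 .
\end{equation}
If $Q$ is bounded, $\Phi$ preserves the closed, bounded, convex set
$$
{\cal C}:=\{v\in L^2(\F_{-1}):\ \inf|Q|\le\sqrt{1-\gamma}\,v\le\sup|Q|\}.
$$

\begin{prop}\label{edge}
If $Q$ is bounded and $\lip_Q^2B_{2,\gamma}\le1$, then \eqref{model} has a stationary solution. It has a finite $p$th moment whenever $\zeta_0$ does.
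\end{prop}

\noi{\it Proof.} By \eqref{Phi}, $\Phi$ is nonexpansive. A nonexpansive self-map of a nonempty closed, bounded, convex subset of a Hilbert space has a fixed point \cite{bro}. The second claim holds because $\sigma_t$ is bounded. \hfill$\Box$

\medskip

By an {\it affine form} we mean a finite sum $L=x+\sum x_j\zeta_j$ with nonrandom coefficients.

\begin{lem}\label{forms}
(i) The family of all $L^2/\E L^2$, where $L\not\equiv0$ is an affine form, is uniformly integrable.

\noi(ii) Let $\zeta_0$ have a density, and let $g$ be continuous and $2\pi$-periodic with mean $\bar g$. For each $\delta>0$ there is $V$ such that all affine forms $L,Y$ with $\var(Y)\ge V$ satisfy
$$
|\E[g(Y)L^2]-\bar g\,\E L^2|\le\delta\,\E L^2 .
$$

\noi(iii) Let $\zeta_0$ have a bounded density. There is $C$ such that all affine forms $L\not\equiv0$ with $|\E L|\le\pi$ satisfy
$$
\P\big(|\sin(L/2)|\le u\min(1,\|L\|)\big)\le C\sqrt u,\qquad u>0 .
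$$
\end{lem}

\noi{\it Proof.} (i) Split $\zeta_j$ into a bounded centered part and a centered part of small variance. Then $L/\|L\|$ is the sum of a term bounded in $L^4$ and a term small in $L^2$, uniformly in $L$.

(ii) Let $\E L^2=1$. By uniform approximation with trigonometric polynomials, it suffices to show that $\E[e^{iY}L^2]\to0$ uniformly as $\var(Y)\to\infty$. Fix $h>0$, let ${\cal H}$ be generated by the variables $\lfloor\zeta_j/h\rfloor$, and put $\bar L:=\E[L|{\cal H}]$. Then $\|L-\bar L\|\le h$ and $\bar L^2\le\E[L^2|{\cal H}]$, whence
\begin{equation}\label{cell}
|\E[e^{iY}L^2]|\le2h+\E\big[L^2\,|\E[e^{iY}|{\cal H}]|\big].
\end{equation}
If $Y=y+\sum y_j\zeta_j$, then $\E|\E[e^{iY}|{\cal H}]|^2=\prod q(y_j)$. Here $q\ge0$ is the characteristic function of the difference of two conditionally independent copies of $\zeta_0$ given $\lfloor\zeta_0/h\rfloor$. This difference has a density, so $q(u)\to0$ as $|u|\to\infty$, and $q(u)\le\exp(-c\min(u^2,1))$ for some $c>0$.

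If $\sum y_j^2\ge V\ge1$, then either $\max|y_j|\ge V^{1/4}$ or $\sum\min(y_j^2,1)\ge V^{1/2}$. Thus $\prod q(y_j)\to0$ uniformly as $V\to\infty$. By (i), so does the last term of \eqref{cell}. Now let $h\to0$.

(iii) Write $L=x+S$ with $x=\E L$. Put $v:=\|S\|$, $e:=\min(1,\|L\|)$ and $\rho:={\rm dist}(L,2\pi\Z)$. Since $|\sin(L/2)|\ge\rho/\pi$, it suffices to bound $\P(\rho\le ue)$ for $u\le1/4$.

If $v\le\sqrt u\,e$, then $|x|\ge\sqrt3e/2$. As $\rho\ge|x|-|S|$, the probability is at most $\P(|S|\ge e/2)\le4u$.

Let $v>\sqrt u\,e$. We use the following fact (\cite{rv}, Thm.~1.2): if independent variables have densities bounded by $K$, then any linear combination of them whose coefficients have unit Euclidean norm has a density bounded by $\sqrt2K$. Outside an event of probability at most $\sqrt u$ we have $|S|\le u^{-1/4}v$. Then $\rho\le ue$ confines $S/v$ to at most $u^{-1/4}v/\pi+2$ intervals of length $2ue/v$. Their total length is at most $5\sqrt u$. \hfill$\Box$

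\begin{theo}\label{pos}
Let $\zeta_0$ have a density, let $Q=Q_\eps$ be as in \eqref{Qeps}, and let $Bm_\phi<1$. There is $\eps_0>0$ such that \eqref{model} has a unique stationary solution for all $\eps<\eps_0$, $0\le\gamma<1$, $a\in\R$ and all $\{b_j\}$ with $B_{2,\gamma}\le B$.
\end{theo}

\noi{\it Proof.} We show that $\Phi$ is a strict contraction of ${\cal C}$. Put $g:=\phi'^2$, so that $Q'(x)^2\le g(x/\eps)$. In view of \eqref{Phi} we may assume $B_{2,\gamma}\|g\|_\infty\ge1$. For $v,w\in{\cal C}$ let $M:=X(v-w)$. Integrating $Q'$ along a segment and using Jensen's inequality, we get
\begin{equation}\label{seg}
\|Q(a+X(v))-Q(a+X(w))\|^2\le\sup_{z\in{\cal C}}\E[g(Y)M^2],\qquad Y:=(a+X(z))/\eps .
\end{equation}
Every $z\in{\cal C}$ satisfies $0\le z-\sigma_*\le\sigma_*\eps\|\phi\|_\infty$, where $\sigma_*:=(1-\gamma)^{-1/2}$.

Fix $0<\tau<1$ and let $k$ be the least index with $\sum_{j\le k}b_j^2\ge\tau B_2$. Obtain $\widetilde M$ from $M$ by deleting the terms with $j<k$. Obtain $\widetilde Y$ from $Y$ by replacing $z_{-j}$ with $\sigma_*$ for $j<k$. Then
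$$
\|M-\widetilde M\|^2\le\tau\|M\|^2,\qquad \E[(Y-\widetilde Y)^2|\F_{-k}]\le\tau B\|\phi\|_\infty^2 .
$$
Since $\widetilde M$ is $\F_{-k}$-measurable and $g$ is bounded and uniformly continuous,
$$
|\E[g(Y)M^2]-\E[g(\widetilde Y)\widetilde M^2]|\le\delta(\tau)\|M\|^2 ,
$$
where $\delta(\tau)\to0$ as $\tau\to0$, and the function $\delta$ depends only on $\phi$ and $B$.

Given $\F_{-k-1}$, both $\widetilde Y$ and $\widetilde M$ are affine forms. The conditional variance of $\widetilde Y$ is at least $\tau B_{2,\gamma}/\eps^2\ge\tau/(\eps^2\|g\|_\infty)$. Choose $m>m_\phi$ with $Bm<1$, then $\tau$ small, and then $\eps_0$ small. By Lemma~\ref{forms}(ii), the supremum in \eqref{seg} is at most $m\|M\|^2$. Hence
$$
\|\Phi(v)-\Phi(w)\|^2\le(\gamma+(1-\gamma)Bm)\|v-w\|^2 ,
$$
and the factor on the right is less than $1$. \hfill$\Box$

\section{Nonexistence of stationary solution}

For an integer $N\ge2$ let
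$$
J:=2^{N+2}N,\qquad \I:=\{J+2^iN+k:\ 1\le i\le N,\ 0\le k<N\}\subset[J,3J/2).
$$
The set $\I$ consists of $N$ intervals of length $N$, separated by gaps of length at least $N$. We consider coefficients such that
\begin{equation}\label{coef}
b_j=\frac{\sqrt{B(1-\gamma)}}{N}\,{\bf1}(j\in\I)\quad(j<2J),\qquad \sum_{j\ge2J}b_j^2\le\eta .
\end{equation}
Then $B\le B_{2,\gamma}\le B+\eta/(1-\gamma)$. The delay $J$ makes $X_t$ a conditionally affine form. The long intervals make $X_t$ vary slowly, so that the term $\gamma\sigma_{t-1}^2$ amplifies a perturbation fully. The lacunary spacing yields a law of large numbers.

\begin{theo}\label{neg}
Let $\zeta_0$ have a bounded density, let $Q=Q_\eps$ satisfy \eqref{Qeps} and \eqref{nondeg}, and let $Bm_\phi>1$. There is $\eps_0>0$ with the following property. For every $\eps<\eps_0$ and $0\le\gamma<1$ there are $N_0$ and $\eta>0$ such that \eqref{model} has no stationary solution, for any $a\in\R$ and any coefficients \eqref{coef} with $N\ge N_0$.
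\end{theo}

Theorems \ref{pos} and \ref{neg} together prove \eqref{main}. They also show that the constant in Proposition~\ref{edge} is the best possible.

\begin{cor}\label{opt}
Let $\zeta_0$ have a bounded density, $0\le\gamma<1$, $0<d<1/2$, $\beta\ge0$ and $\theta>0$. There are a real analytic $Q$ with $1\le Q\le1+\theta$ and coefficients $b_j\ge0$, equal to $\beta j^{d-1}$ for all large $j$, such that $\lip_Q^2B_{2,\gamma}<1+\theta$ and \eqref{model} has no stationary solution for any $a$.
\end{cor}

\noi{\it Proof.} Take $\phi(x)=\pi/2+\arcsin(\rho\sin x)$ with $0<\rho<1$. Then \eqref{nondeg} holds, $\lip_{Q_\eps}\le1$ and $m_\phi=1-\sqrt{1-\rho^2}$. Apply Theorem~\ref{neg} with $B=1+\theta/2$, $\rho$ close to $1$, $\eps$ small, $N$ large, and $b_j=\beta j^{d-1}$ for $j\ge2J$. \hfill$\Box$

\medskip

All our nonexistence proofs use the following coupling. Suppose that $\sigma_t=v(\zeta_{t-1},\zeta_{t-2},\dots)$ is the volatility of a stationary solution. Let $\zeta'_t:=\zeta_t$ for $t>0$, and let $\{\zeta'_t,t\le0\}$ be an independent copy of $\{\zeta_t,t\le0\}$. Define $\sigma'_t,r'_t,X'_t$ from $\{\zeta'_t\}$ with the same $v$, and put $\G_t:=\sigma(\zeta_s,\zeta'_s,s\le t)$. The primed processes satisfy \eqref{model} too. By stationarity and martingale convergence,
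\begin{equation}\label{sync}
\|\sigma_t-\sigma'_t\|^2=2\|v-\E[v|\zeta_{-1},\dots,\zeta_{1-t}]\|^2\to0,\qquad t\to\infty .
\end{equation}
We shall contradict \eqref{sync} with the help of two lemmas.

\begin{lem}\label{drift}
Let $W_t$, $t\ge t_0$, be uniformly bounded positive r.v.'s with $\E\log W_t>-\infty$, and let $w>0$. Let $G_t$ be the geometric mean of $\min(W_{t-j},w)$ over $j$ in a fixed finite set of positive integers.

\noi(i) If $\liminf_{t\to\infty}\E\log(W_t/G_t)>0$, then $\E W_t\not\to0$.

\noi(ii) For $\lambda>1$ and $C_1>0$ there is $\delta=\delta(\lambda,C_1)>0$ such that the hypothesis of (i) holds if, for all large $t$,
\begin{equation}\label{two}
\E(G_t/W_t)^{1/9}\le C_1,\qquad \P(W_t<\lambda G_t)\le\delta .
\end{equation}
\end{lem}

\noi{\it Proof.} (i) Put $u_t:=\E\log W_t$. If $\E W_t\to0$, then
$$
0\le u_t-\E\log\min(W_t,w)\le\E W_t/w\to0 .
$$
Hence $u_t\ge\min_ju_{t-j}+c$ for some $c>0$ and all large $t$. This forces $u_t\to\infty$, although $W_t$ is bounded.

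(ii) By the Cauchy--Schwarz inequality and $\log x\le18x^{1/18}$, we have $\E\log(W_t/G_t)\ge(1-\delta)\log\lambda-18\sqrt{C_1\delta}$. \hfill$\Box$

\begin{lem}\label{aux}
(i) Let finitely many numbers $x_s>0$ have arithmetic mean at most $K$ and geometric mean at least $1$. For $K'\ge1$, the arithmetic mean of $x_s{\bf1}(x_s\le K')$ is at least $1-K(1+\log K')/K'$.

\noi(ii) Let $H_1,\dots,H_N$ be bounded functions of finitely many independent r.v.'s, each of which enters at most two of the $H_i$. Then $\var(\sum H_i)\le2\sum\var(H_i)$.
\end{lem}

\noi{\it Proof.} (i) Average the inequality $x{\bf1}(x\le K')\ge1+\log x-x(1+\log K')/K'$, valid for $x>0$.

(ii) Reveal the variables one at a time. Each martingale difference of $\sum H_i$ is the sum of the corresponding differences of at most two $H_i$. \hfill$\Box$

\medskip

\noi{\it Proof of Theorem \ref{neg}.} Choose $m<m_\phi$ and $\lambda>1$ with $mB>\lambda^4$. By Lemma~\ref{forms}(ii) there is $\eps_0$ such that, for $\eps<\eps_0$, we have $1+2\eps\|\phi\|_\infty\le\lambda$ and
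\begin{equation}\label{gain}
\E[\phi'(Y)^2L^2]\ge m\E L^2\quad\mbox{for all affine forms $L,Y$ with }\var(Y)\ge B/\eps^2 .
\end{equation}
Fix such an $\eps$, fix $\gamma$, and choose $n\ge1$ with $(1+\gamma^n)^2\le\lambda(1-\gamma^n)^2$. Constants $c,C>0$ may depend on these choices, on $\phi$ and on the law of $\zeta_0$. They do not depend on $N,\eta,a,t$, the tail coefficients, the solution, or the number $w$ introduced below. Put $\ell:=\lceil\sqrt N\rceil$, and let $N$ be so large that $n<\ell\le N/6$.

Suppose that a stationary solution exists, and couple it as above. Put $Y_t:=(a+X_t)/\eps$, $Y'_t:=(a+X'_t)/\eps$ and
\begin{equation}\label{Delta}
D_t:=\phi(Y_t)-\phi(Y'_t),\qquad \Delta_t:=\frac{\sigma_t^2-\sigma_t'^2}{2\eps}=\gamma\Delta_{t-1}+D_t .
\end{equation}
The variables
$$
W_t:=N^{-2}\sum_{j\in\I}\Delta_{t-j}^2
$$
are bounded by $C$, and $\E W_t\to0$ by \eqref{sync}. We verify the assumptions of Lemma~\ref{drift}.

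\smallskip

\noi{\it Step 1: conditioning.} Since $b_j=0$ for $j<J$, the variables $\sigma_s,\sigma'_s$ are $\G_{s-J}$-measurable and $W_s$ is $\G_{s-2J}$-measurable. Given $\G_{s-2J}$, therefore, $Y_s$ and $Y'_s$ are affine forms in the innovations at times $s-\I$. Let $j^*:=\max\I$. For $s>j^*$ these innovations are common to both copies, and
$$
Y_s-Y'_s\equiv U_s:=F_s+M_s\pmod{2\pi},\qquad M_s:=\eps^{-1}\sum_{j\in\I}b_j(\sigma_{s-j}-\sigma'_{s-j})\zeta_{s-j},
$$
where $F_s\in[-\pi,\pi)$ is $\G_{s-2J}$-measurable.

Let a star denote conditioning on $\G_{s-2J}$. We have $1\le(1-\gamma)\sigma_u^2\le\lambda$, the same bounds for $\sigma'_u$, and $(\sigma_u-\sigma'_u)/\eps=2\Delta_u/(\sigma_u+\sigma'_u)$. Hence
\begin{equation}\label{vars}
\var_*(Y_s+Y'_s)\ge\var_*(Y_s)\ge\frac B{\eps^2},\qquad \frac{B(1-\gamma)^2}{\lambda}W_s\le\E_*M_s^2\le BW_s .
\end{equation}
Put $e_s:=\E_*U_s^2=F_s^2+\E_*M_s^2$, so that $cW_s\le e_s\le C$.

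\smallskip

\noi{\it Step 2: the distance cannot drop sharply.} By \eqref{nondeg},
\begin{equation}\label{prod}
|D_s|\ge2c_\phi\Big|\sin\frac{Y_s+Y'_s+\pi}2\Big|\,\Big|\sin\frac{Y_s-Y'_s}2\Big| .
\end{equation}
Apply Lemma~\ref{forms}(iii) to each factor, after reducing the conditional means modulo $2\pi$. For $s>j^*$, on the event $\{W_s>0\}$, this gives $\P_*(D_s^2\le ue_s)\le Cu^{1/8}$ for all $u>0$. Therefore
\begin{equation}\label{ball}
\E_*(e_s/D_s^2)^{1/9}\le C .
\end{equation}

For $s\le j^*$ the innovation $\zeta_{s-j^*}$ enters $Y_s$ but not $Y'_s$. The conditional variances of $Y_s\pm Y'_s$ then exceed a nonrandom positive number, so $\E\log D_s^2>-\infty$ by the same lemma. Also $D_s^2\le2\Delta_s^2+2\Delta_{s-1}^2$, which gives $W_s\ge D_{s-\min\I}^2/(2N^2)$. By \eqref{ball} and induction, $\E\log D_s^2$ and $\E\log W_s$ are finite for all $s$.

Now fix $t\ge4J$ and put $T:=t-\I$. From here on the star denotes conditioning on $\G_{t-3J}$. For $s\in T$ we have $s-2J\le t-3J<s-j^*$, so the conditional distributions used above do not change.

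The set $T$ consists of $N$ blocks. Number the points of each block $1,\dots,N$ in increasing order. Let $T_1$ consist of the points $2,\dots,N$ of all blocks, and $T_2$ of the points $2\ell+1,\dots,N-\ell$. For $w>0$ put
$$
G:=\Big(\prod_{s\in T_2}\min(W_s,w)\Big)^{1/|T_2|},\qquad \bar e:=N^{-2}\sum_{s\in T_1}e_s .
$$
Both are $\G_{t-3J}$-measurable, and $\bar e\ge cG$. We have $\sum_{T_1}D_s^2\le4N^2W_t$. Thus \eqref{ball} and Jensen's inequality for $x^{-1/9}$, with weights proportional to $e_s$, give
\begin{equation}\label{loss}
\E_*(\bar e/W_t)^{1/9}\le C .
\end{equation}
This proves the first inequality in \eqref{two} for $G_t=G$, with $C_1$ independent of $N,\eta,w$.

Let $\delta=\delta(\lambda,C_1)$. By \eqref{loss} there is a constant $K$ with $\P(W_t<\lambda G,\ \bar e>KG)\le\delta/2$. Put $\Omega:=\{\bar e\le KG\}$. It remains to prove that
\begin{equation}\label{goal}
\P(\Omega\cap\{W_t<\lambda G\})\to0\qquad\mbox{as }N\to\infty,\ \eta\to0,\ w\to0 ,
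\end{equation}
uniformly in $t$, $a$, the tail coefficients and the solution. All limits below are meant in this sense.

\smallskip

\noi{\it Step 3: linearization.} For $s\in T_2$ define
$$
\Lambda_s:=\sum_{k=0}^{n-1}\gamma^kD_{s-k}=\Delta_s-\gamma^n\Delta_{s-n},\qquad L_s:=\sum_{k=0}^{n-1}\gamma^k(F_{s-k}+M_s).
$$
Minkowski's inequality yields
\begin{equation}\label{mink}
(1+\gamma^n)^2W_t\ge N^{-2}\sum_{s\in T_2}\Lambda_s^2 .
\end{equation}
Write $\langle\xi_s\rangle:=\E[{\bf1}_\Omega N^{-2}\sum_{s\in T_2}\xi_s]$. We claim that
\begin{equation}\label{lin}
\big\langle|\Lambda_s-\phi'(Y_s)L_s|/\sqrt G\big\rangle\to0 .
\end{equation}
Let $\omega$ be the modulus of continuity of $\phi'$, which is a bounded function. For $0\le k<n$,
\begin{align}
|D_{s-k}-\phi'(Y_s)(F_{s-k}+M_s)|\le{}&|U_{s-k}|\,\omega\big(|Y_s-Y_{s-k}|+|U_{s-k}|\big)\nonumber\\
&+\|\phi'\|_\infty|M_s-M_{s-k}| .\label{err}
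\end{align}
By the definition of $\Omega$, $\langle U_{s-k}^2/G\rangle\le K$ and $\langle U_{s-k}^2\rangle\le Kw$. Since the $r_u$ are orthogonal and $\sum(b_{j+1}-b_j)^2\le2B/N+4\eta$, we also have $\E(Y_s-Y_{s-k})^2\le C(N^{-1}+\eta)$. By the Cauchy--Schwarz inequality, the first term on the right of \eqref{err} makes a vanishing contribution to \eqref{lin}.

For the second term, write $M_s=\sum_u{\bf1}(s-u\in\I)\mu_u\zeta_u$, where $\mu_u$ does not depend on $s$. As $s$ runs through one block, each indicator changes at most once. So for $s_1<s_2$ in the same block,
$$
\sum_{s_1<s\le s_2}\E_*(M_s-M_{s-1})^2\le\E_*M_{s_1}^2+\E_*M_{s_2}^2\le e_{s_1}+e_{s_2}.
$$
Average over $s_1$ among the points $2,\dots,\ell+1$ and over $s_2$ among the last $\ell$ points, and sum over the blocks. This gives $\langle(M_s-M_{s-k})^2/G\rangle\le n^2K/\ell\to0$, and \eqref{lin} follows.

\smallskip

\noi{\it Step 4: growth.} Put $g_0:=B(1-\gamma^n)^2/\lambda$ and $x_s:=\E_*L_s^2/(g_0G)$ for $s\in T_2$. By \eqref{vars},
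$$
\E_*L_s^2\ge\Big(\frac{1-\gamma^n}{1-\gamma}\Big)^2\E_*M_s^2\ge g_0W_s ,
$$
so the geometric mean of the $x_s$ is at least $1$. On $\Omega$ their arithmetic mean is at most $CK$.

Let $H_s:=\min\{R,\ \phi'(Y_s)^2L_s^2/G\}$. By \eqref{gain}, \eqref{vars} and Lemma~\ref{forms}(i), for any $K'$ and $\iota>0$ there is $R$ such that $\E_*H_s\ge mg_0x_s-\iota$ whenever $x_s\le K'$. Note that $|T_2|/N^2\to1$. By Lemma~\ref{aux}(i) we can therefore fix $K'$, $\iota$ and $R$, independently of $N,\eta,w$, so that for all large $N$
\begin{equation}\label{mean}
N^{-2}\sum_{s\in T_2}\E_*H_s\ge mg_0/\lambda\qquad\mbox{on }\Omega .
\end{equation}

Given $\G_{t-3J}$, the $H_s$ of the $i$th block depend only on the innovations at times
$$
t-2J-(2^i+2^{i'})N-k,\qquad 1\le i'\le N,\quad 0\le k\le2N-2 .
$$
The sum $2^i+2^{i'}$ is even and determines the unordered pair $\{i,i'\}$. Hence each innovation enters at most two blocks, and Lemma~\ref{aux}(ii) gives
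\begin{equation}\label{lln}
\var_*\Big(N^{-2}\sum_{s\in T_2}H_s\Big)\le2R^2/N .
\end{equation}
The function $x\mapsto\min(R,x^2)$ is Lipschitz. So \eqref{mink}, \eqref{lin}, \eqref{mean} and \eqref{lln} show that on $\Omega$
$$
\frac{W_t}G\ge\frac{mg_0}{\lambda(1+\gamma^n)^2}-o_P(1)\ge\frac{mB}{\lambda^3}-o_P(1).
$$
As $mB>\lambda^4$, this proves \eqref{goal}. For suitable $N_0,\eta,w$, Lemma~\ref{drift} now contradicts $\E W_t\to0$. \hfill$\Box$

\begin{rem}{\rm
What fails in Theorem~\ref{neg} is adaptedness. For instance, let $\zeta_0$ be Gaussian, $\gamma=0$ and $b_j=0$ for $j\ge2J$. The conditional density of $r_t$ given the past dominates a fixed multiple of the standard normal density. So the Markov chain $(r_t,\dots,r_{t-2J})$ satisfies Doeblin's condition and is uniformly ergodic. By Theorem~\ref{neg}, its stationary version is nevertheless not a function of the present and past innovations.}
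\end{rem}

\begin{rem}{\rm
Theorem~\ref{neg} needs some assumption on the law of $\zeta_0$. Suppose that $\P(\zeta_0=0)>0$, $\gamma=0$, and only finitely many $b_j$ are nonzero. Every long enough run of zero innovations then restarts the recursion, so a stationary solution exists for every bounded $Q$.}
\end{rem}

\section{Hyperbolic coefficients}

The sparse structure of \eqref{coef} serves only to reach the exact constant. With a larger constant, two nonzero coefficients suffice.

\begin{theo}\label{hyp}
Let $\zeta_0$ have a bounded density, let $0\le\gamma<1$, and let $Q=Q_\eps$ satisfy \eqref{Qeps} and \eqref{nondeg} with $\eps\le1$. There is $b_*$, depending only on $\phi$, $\gamma$ and the law of $\zeta_0$, such that \eqref{model} has no stationary solution if $\min(|b_1|,|b_2|)\ge b_*$.
\end{theo}

In particular, let $b_j=\beta j^{d-1}$ for all $j\ge1$, with any $\beta>0$ and $0<d<1/2$. Rescaling the coefficients shows that there is no stationary solution for $Q(x)=Q_\eps(\kappa x)$ with $\kappa\ge2b_*/\beta$, however small $\eps$ is.

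\medskip

\noi{\it Proof.} Suppose that a solution exists, and use the notation \eqref{Delta}. Let $b:=\min(|b_1|,|b_2|)\ge1$ and $\bar\sigma^2:=(1+2\|\phi\|_\infty)/(1-\gamma)$. Put $w:=\bar\sigma/b$ and
\begin{gather*}
W_s:=\max(|\Delta_s|,|\Delta_{s-1}|)\ge|D_s|/2,\qquad x_s:=\min(1,|\Delta_s|/w),\\
F_s:=\eps^{-1}\sum_{j\ge2}b_j(r_{s-j}-r'_{s-j}).
\end{gather*}
Note that $b|\sigma_s-\sigma'_s|/\eps\ge x_s$.

Let $s\ge2$ and condition on $\G_{s-2}$. Then $Y_s\pm Y'_s$ are affine forms in $\zeta_{s-1}$. The sum has variance at least $1$. The difference has mean $F_s$ and standard deviation at least $x_{s-1}$. By \eqref{prod} and Lemma~\ref{forms}(iii),
$$
\E\log W_s\ge\E\log\max(|\sin(F_s/2)|,x_{s-1})-C ,
$$
where $C$ depends only on $\phi$ and the law of $\zeta_0$.

Now apply the same lemma to $F_s$, given $\G_{s-3}$. For $s=2$ this is an affine form in $\zeta_0,\zeta'_0$ with variance at least $1$, so $\E\log W_2>-\infty$. For $s\ge3$ its standard deviation is at least $x_{s-2}$. Hence $\E\log^+(x_{s-2}/|\sin(F_s/2)|)\le C$, the ratio being read as $0$ if $x_{s-2}=0$. It follows that
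$$
\E\log W_s\ge\E\log\max(x_{s-2},x_{s-1})-C=\E\log\min(W_{s-1},w)+\log(b/\bar\sigma)-C .
$$
So all $\E\log W_s$, $s\ge2$, are finite. If $b>\bar\sigma e^C$, Lemma~\ref{drift}(i) contradicts \eqref{sync}. \hfill$\Box$

\section{Bounded quadratic volatility}

Oscillation of $Q$ is not essential. Consider
\begin{equation}\label{sat}
Q^2(x)=c^2+f^2(x),\qquad f(x):=x/\sqrt{1+x^2},\qquad c>0 .
\end{equation}
This $Q$ is bounded and increasing in $|x|$, and $\lip_Q\le1$. Measuring returns in units of $c$ turns $Q^2$ into $1+x^2/(1+c^2x^2)$. For small $c$ this is the quadratic volatility of \cite{dgs}, \cite{gs}, saturated at a high level. By Proposition~\ref{edge}, a stationary solution exists whenever $B_{2,\gamma}\le1$.

\begin{theo}\label{cap}
Let $\zeta_0$ be standard normal, $a=\gamma=0$, and let $Q$ be as in \eqref{sat}. For every $B>1$ and every sufficiently small $c>0$ there is a finitely supported sequence $b_j\ge0$ with $B_2=B$ for which \eqref{model} has no stationary solution.
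\end{theo}

\noi{\it Proof.} Let $Z,Z'$ be independent standard normal variables and put
$$
\Psi(v):=B\big(c^2+\E f^2(\sqrt vZ)\big),\qquad v\ge0 .
$$
This function is bounded, increasing and strictly concave, with $\Psi'(0)=B>1$. For each $c\ge0$ it therefore has a unique positive fixed point $v_c$. Moreover, $\Psi'(v_c)<1$, and $v_c\to v_0$ as $c\to0$. Put $\xi:=\sqrt{v_c}Z$. As $c\to0$,
$$
\chi:=B\,\E Q'(\xi)^2\ \to\ B\,\E f'(\sqrt{v_0}Z)^2=\frac{v_0\E f'(\sqrt{v_0}Z)^2}{\E f^2(\sqrt{v_0}Z)}>1 .
$$
The last inequality is the Gaussian Poincar\'e inequality for the odd function $f$, and it is strict because $f$ is not linear.

Fix $c>0$ with $\chi>1$ and put $\lambda:=\chi^{1/4}$. The function $xQ'(x)$ is not a multiple of $Q(x)$, so
$$
\alpha:=\chi^{-1}B\min_{\kappa\in\R}\E(Q'(\xi)Z-\kappa Q(\xi))^2>0 .
$$
For all real $p,q,\kappa$ we then have
\begin{equation}\label{cone}
B\,\E\big(Q'(\xi)(pZ+qZ')-\kappa Q(\xi)\big)^2\ge\lambda^4(\alpha p^2+q^2).
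\end{equation}

In this proof let $J:=2^{N+2}$, $\I:=\{J+2^i:1\le i\le N\}$ and $b_j:=\sqrt{B/N}\,{\bf1}(j\in\I)$. Suppose that a stationary solution exists, couple it as in sec.~3, and put $\Delta_t:=\sigma_t-\sigma'_t$. Let $V_t$ be the squared Euclidean length of the vector $(b_j\sigma_{t-j})_{j\in\I}$. Let $p_t$ be the component of $(b_j\Delta_{t-j})_{j\in\I}$ along this vector, and let $q_t$ be the length of its orthogonal component. Define
$$
W_t:=\alpha p_t^2+q_t^2 .
$$
It is comparable to $N^{-1}\sum_{j\in\I}\Delta_{t-j}^2$, with constants independent of $N$, and $\E W_t\to0$ by \eqref{sync}.

For $s>\max\I$, the conditional law of $(X_s,X_s-X'_s)$ given $\G_{s-2J}$ is that of $(\sqrt{V_s}Z,\ p_sZ+q_sZ')$. Also
$$
|\Delta_s|\ge\frac{|X_s-X'_s|\,|X_s+X'_s|}{C(1+X_s^2)(1+X_s'^2)},
$$
and the conditional variances of $X_s$, $X'_s$ and $X_s+X'_s$ lie between two positive constants. H\"older's inequality gives
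\begin{equation}\label{ball2}
\E[(W_s/\Delta_s^2)^{1/9}|\G_{s-2J}]\le C\qquad\mbox{on }\{W_s>0\}.
\end{equation}
For $s\le\max\I$ the conditional variance of $X_s-X'_s$ is at least $Bc^2/N$, as is that of $X_s+X'_s$, so $\E\log\Delta_s^2>-\infty$. By \eqref{ball2} and induction, all $\E\log W_s$ are finite.

Fix $t\ge4J$, put $T:=t-\I$, and let a star denote conditioning on $\G_{t-3J}$. As before, the conditional laws above are unchanged for $s\in T$, and each innovation enters at most two of the pairs $(X_s,X'_s)$, $s\in T$.

We first show that $V_t$ is close to $v_c$. We have $\E_*V_t=N^{-1}\sum_T\Psi(V_s)$, and $\var_*(V_t)\le C/N$ by Lemma~\ref{aux}(ii). Stationarity and concavity give
$$
\E(V_0-v_c)^+\le\Psi'(v_c)\E(V_0-v_c)^++CN^{-1/2},\qquad \E(\Psi(V_0)-V_0)=0 .
$$
Since $\Psi(v)-v\ge(\Psi(0)/v_c)(v_c-v)^+-(v-v_c)^+$, it follows that
\begin{equation}\label{Vconc}
\E|V_0-v_c|\le CN^{-1/2}.
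\end{equation}

Let $G$ be the geometric mean of $\min(W_s,w)$ over $s\in T$, and let $\overline W\ge G$ be the arithmetic mean of the $W_s$. By \eqref{ball2} and Jensen's inequality, $\E_*(\overline W/W_t)^{1/9}\le C$. This gives the first inequality in \eqref{two}. It also makes $\P(W_t<\lambda G,\ \overline W>KG)$ as small as we wish for a large constant $K$. It remains to show that $\P(\Omega\cap\{W_t<\lambda G\})\to0$ as $N\to\infty$ and $w\to0$, uniformly in $t$ and the solution, where $\Omega:=\{\overline W\le KG\}$.

For $R>0$ put
$$
S(\kappa):=\frac1N\sum_{s\in T}H_s(\kappa),\qquad H_s(\kappa):=B\min\big\{R,\ (\Delta_s/\sqrt G-\kappa\sigma_s)^2\big\}.
$$
If $W_t<\lambda G$, then $\kappa=p_t/\sqrt{V_tG}$ satisfies $|\kappa|\le\kappa_0:=(\lambda/(\alpha Bc^2))^{1/2}$ and $S(\kappa)\le q_t^2/G<\lambda$. So it suffices to bound $S$ from below on $[-\kappa_0,\kappa_0]$.

Put $x_s:=W_s/G$. By Lemma~\ref{aux}(i) we can fix $K'$ so that $N^{-1}\sum_Tx_s{\bf1}(x_s\le K')\ge1/\lambda$ on $\Omega$. If $x_s\le K'$, then $\tilde p:=p_s/\sqrt G$ and $\tilde q:=q_s/\sqrt G$ are bounded. The conditional law of $\Delta_s/\sqrt G-\kappa\sigma_s$ is that of
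$$
\frac{Q(\sqrt{V_s}Z)-Q(\sqrt{V_s}Z-\sqrt G(\tilde pZ+\tilde qZ'))}{\sqrt G}-\kappa Q(\sqrt{V_s}Z).
$$
This variable is bounded in $L^4$. Its $L^2$-distance from $Q'(\xi)(\tilde pZ+\tilde qZ')-\kappa Q(\xi)$ tends to $0$ as $w\to0$ and $V_s\to v_c$, uniformly in $\tilde p,\tilde q$ and $|\kappa|\le\kappa_0$. By \eqref{cone} we can therefore fix $R$ and $\tau>0$ so that
$$
\E_*H_s(\kappa)\ge\lambda^4x_s-(\lambda^3-\lambda^2)
$$
whenever $x_s\le K'$, $|V_s-v_c|\le\tau$, $w\le\tau$ and $|\kappa|\le\kappa_0$.

By \eqref{Vconc}, the proportion of $s\in T$ with $|V_s-v_c|>\tau$ is $o_P(1)$. By Lemma~\ref{aux}(ii), $\var_*(S(\kappa))\le2B^2R^2/N$. Hence $S(\kappa)\ge\lambda^2-o_P(1)$ on $\Omega$ for each fixed $\kappa$. The function $S$ has a nonrandom Lipschitz constant independent of $N$, so this bound holds uniformly on $[-\kappa_0,\kappa_0]$. Thus \eqref{two} holds for large $N$ and small $w$, and Lemma~\ref{drift} contradicts $\E W_t\to0$. \hfill$\Box$

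\end{document}
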